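\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\tr}[1]{\langle #1\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
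\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{\bf Bulk universality with optimal error\\ for deformed GinUEs with bounded mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the deformed complex Ginibre ensemble of size $N$, with a fixed time parameter and a mean matrix of bounded operator norm, normal or not. For each fixed $n$ we prove that the $n$-point correlation function equals an explicit determinant up to a relative error $O(N^{-2})$. The estimate is uniform over points that stay strictly inside the bulk, whatever their mutual distances. We also compute the connected two-point function there, at distances at least $N^{-1/3}$. It can have a positive limit, so in general no determinantal formula with a Hermitian kernel has a smaller order of error.
\end{abstract}

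\section{Introduction and main results}

\subsection{Introduction}
We begin with the model.

\begin{definition}
Let $A$ be a deterministic complex $N\times N$ matrix and let $\tau>0$. The ensemble ${\rm GinUE}_N(A)$ is the law of $X=A+G$, where the entries of $G$ are independent centred circular complex Gaussians with $\E|G_{ij}|^2=\tau/N$. If $\lambda_1,\dots,\lambda_N$ are the eigenvalues of $X$, the correlation function $R_N^{(n)}$ is the continuous density on $\C^n$ of $\E\sum\delta_{(\lambda_{i_1},\dots,\lambda_{i_n})}$, the sum being over ordered tuples of distinct indices.
\end{definition}

For $A=0$ the eigenvalues form a determinantal process \cite{Gi}, whose bulk limit has the kernel
\[
K_\infty(z,w)=\pi^{-1}e^{z\bar w-|z|^2/2-|w|^2/2}.
\]
Zhang \cite[Theorem 1.2]{Zh}, continuing joint work with Liu \cite{LZ}, proved the same limit for a class of normal matrices $A$ with boundedly many distinct eigenvalues. That theorem concerns points within $O(N^{-1/2})$ of one bulk point, and has an additive error $O(N^{-1/2})$ after rescaling.

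Several results cover non-normal means. Maltsev and Osman \cite{MO} obtained the Ginibre limit for all $n$ under resolvent conditions on $A$, allowing $\tau\to0$, and deduced bulk universality for i.i.d.\ matrices. Afanasiev, Shcherbina and Shcherbina \cite{ASS} proved weak convergence of the rescaled two-point function for general $A$. The limiting density was found by Zhong \cite{Zho} and by Sarapin \cite{Sa}, who also obtained the rate $N^{-1/2}$ against smooth test functions. Recently Cipolloni, Erd\H{o}s and Kolupaiev \cite{CEK} estimated the first two correlation functions of i.i.d.\ matrices with a Gaussian component on discs of radius $N^{-1/2+c}$, for small $c>0$.

This paper determines how accurately, and over what distances, the bulk eigenvalues behave like a determinantal process. For fixed $\tau$ and bounded $A$, we show that they do so at all distances, with relative error $O(N^{-2})$. In general the approximation fails at exactly this order, because of a long-range correlation that we compute.

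\subsection{Main results}
Fix $\tau,M,\kappa>0$ and assume throughout that $\|A\|_{\rm op}\le M$. Write $\tr{B}=N^{-1}\Tr B$. For $p=(z,w)\in\C^2$ put $A_p=A-z$ and $A_p^\dagger=A^*-w$. We call the points $\ul z=(z,\bar z)$ \emph{real}. Set
\[
\phi(p,t)=\tr{\log(A_p^\dagger A_p+t)}-t/\tau,\qquad \Phi(z)=\sup_{t>0}\phi(\ul z,t),
\]
and define the $\kappa$-bulk by
\[
\cB_\kappa=\big\{z\in\C:\ \tr{((A-z)^*(A-z)+\kappa)^{-1}}\ge1/\tau\big\}.
\]
For $z\in\cB_\kappa$ the supremum is attained at some $t\in[\kappa,\tau]$, where $\partial_t^2\phi\le-\tau^{-2}$. This critical point therefore extends to a holomorphic function $t_p$ on a neighbourhood of $\{\ul z:z\in\cB_\kappa\}$, whose width depends only on $\tau,M,\kappa$. There we put
\[
H_p=(A_p^\dagger A_p+t_p)^{-1},\qquad \tilde H_p=(A_pA_p^\dagger+t_p)^{-1},\qquad \Psi(p)=\phi(p,t_p),
\]
and
\begin{align}
\sigma(p)&=\partial_z\partial_w\Psi(p)=t_p\tr{H_p\tilde H_p}+\frac{\tr{A_pH_p^2}\tr{H_p^2A_p^\dagger}}{\tr{H_p^2}},\label{sigma}\\
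\alpha(p,q)&=\tr{A_pH_pH_q}\tr{H_qH_pA_p^\dagger}+t_p\tr{H_pH_q}\tr{\tilde H_pH_q}.\label{alpha}
\end{align}
At real points $\sigma$ and $\alpha$ are bounded above and below by positive constants, so their roots and logarithms are defined nearby. For $z,z'\in\cB_\kappa$ close to each other, let
\begin{equation}\label{kernel}
K_N(z,z')=\frac N\pi\,\sigma(z,\bar z')^{1/2}\big(\sigma(\ul z)\sigma(\ul{z'})\big)^{1/4}
\,e^{N(\Psi(z,\bar z')-\Phi(z)/2-\Phi(z')/2)} .
\end{equation}

\begin{theorem}\label{main}
Fix $n\ge1$ and let $z_1,\dots,z_n\in\cB_\kappa$. Join $k$ and $l$ when $|z_k-z_l|\le N^{-1/3}$, and let $\mathcal C$ run over the connected components of this graph. Then, for $N\ge N_0$,
\[
R_N^{(n)}(z_1,\dots,z_n)=\big(1+O(N^{-2})\big)\prod_{\mathcal C}\det\big[K_N(z_k,z_l)\big]_{k,l\in\mathcal C}.
\]
Here $N_0$ and the implied constant depend only on $n,\tau,M,\kappa$. In particular $R^{(1)}_N(z)=N\sigma(\ul z)/\pi+O(N^{-1})$ on $\cB_\kappa$.
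\end{theorem}

\begin{theorem}\label{tail}
Uniformly over $\|A\|_{\rm op}\le M$ and $z_1,z_2\in\cB_\kappa$ with $|z_1-z_2|\ge N^{-1/3}$,
\begin{equation}\label{taileq}
R_N^{(2)}(z_1,z_2)-R_N^{(1)}(z_1)R_N^{(1)}(z_2)
=-\frac1{\pi^2}\,\partial_{z_1}\partial_{\bar z_1}\partial_{z_2}\partial_{\bar z_2}\log\alpha(\ul{z_1},\ul{z_2})+O(N^{-1}).
\end{equation}
Suppose $\tau=1$ and $A=\diag(aI_{N/2},-aI_{N/2})$ with $0<a<1$. For distinct purely imaginary $z_1,z_2$ with $|z_k|^2<1-a^2$, the main term equals
\[
\frac{2a^4(1+2a^2)}{\pi^2(1-a^2)^2}>0 .
\]
In this example no sequence of Hermitian kernels gives both $R_N^{(1)}$ and $R_N^{(2)}$ at these points with relative error $o(N^{-2})$.
\end{theorem}

On the microscopic scale, the error $N^{-1/2}$ can be removed by a conformal change of coordinate.

\begin{corollary}\label{micro}
For $z_0\in\cB_\kappa$ put $Z(z)=(N/\sigma(\ul{z_0}))^{1/2}\int_{z_0}^z\sigma(\zeta,\bar z_0)\,d\zeta$. For fixed $n$ and $R$, uniformly over $|z_k-z_0|\le RN^{-1/2}$,
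\[
\frac{R_N^{(n)}(z_1,\dots,z_n)}{\prod_k|Z'(z_k)|^2}=\det\big[K_\infty(Z(z_k),Z(z_l))\big]_{k,l=1}^n+O(N^{-1}).
\]
\end{corollary}

\begin{corollary}\label{variance}
Let $\Omega$ be a fixed domain with $C^2$ boundary and $\overline\Omega\subset\cB_\kappa$. The number of eigenvalues in $\Omega$ has variance
\[
\frac{\sqrt N}{2\pi^{3/2}}\int_{\partial\Omega}\sqrt{\sigma(\ul z)}\,|dz|+O(1).
\]
\end{corollary}

\begin{remark}
We have $Z(z)=(N\sigma(\ul{z_0}))^{1/2}(z-z_0)+O(N^{-1/2})$. In the setting and notation of \cite{Zh}, $z_0\in\cB_{t_0/2}$ for large $N$, and $\sigma(\ul{z_0})=t_0P_1+|P_0|^2/P_1+O(N^{-1})$. So Corollary \ref{micro} contains \cite[Theorem 1.2]{Zh}, without normality and without the conditions $R_0\ge n$ and $z_0\ne a_\alpha$. We do not treat $\tau\to0$ or non-Gaussian entries, as \cite{MO} does. Nor do we treat means that satisfy only a Hilbert--Schmidt bound, as \cite{ASS} does.
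\end{remark}

\begin{remark}
Logarithms of two-resolvent determinants are familiar from diagrammatic computations of smoothed correlators \cite{JNPZ} and from the central limit theorem for i.i.d.\ matrices \cite{CES}. By \eqref{Dalpha} below, $|z_1-z_2|^2\alpha$ is such a determinant, and \eqref{taileq} is a pointwise result of this type. The analogue of Corollary \ref{variance} for undeformed i.i.d.\ matrices, with error $O(N^{1/2-c})$, is the main theorem of \cite{CEK}.
\end{remark}

\begin{remark}
As in \cite{LZ,MO,Zh}, we start from a Schur decomposition and a duality formula. Two further tools are borrowed: the triangular integration formula of Eynard and Prats Ferrer \cite{EP}, which we localise, and the integration by parts that Berman, Berndtsson and Sj\"ostrand \cite{BBS} use for Bergman kernels. Our process has no reproducing kernel at its disposal, and we use Lagrange interpolation at the eigenvalues in its place.
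\end{remark}

\section{Integral representation of correlation functions}

\subsection{Notation}
By scaling we take $\tau=1$, so that $\tr{H_p}=\tr{\tilde H_p}=1$. The symbol $\|\cdot\|$ denotes the Euclidean or Hilbert--Schmidt norm. A vector in $\C^n$ is identified with a diagonal matrix. On $\C^n\otimes\C^N$, an $n\times n$ matrix $B$ acts as $B\otimes I_N$, and $A$ acts as $I_n\otimes A$. We write $\Delta(x)=\prod_{k<l}(x_k-x_l)$, and $x_\gamma=(x_{\gamma(k)})_k$ for a permutation $\gamma$. Constants $c,C>0$ do not depend on $N$. Except in Section \ref{sec:coef}, they do not depend on $A$ either.

We will often use
\begin{equation}\label{res}
A_pH_p=\tilde H_pA_p,\quad H_pA_p^\dagger=A_p^\dagger\tilde H_p,\quad A_p^\dagger A_pH_p=1-t_pH_p,\quad A_pH_pA_p^\dagger=1-t_p\tilde H_p .
\end{equation}
Together with $\partial_z\Psi=-\tr{H_pA_p^\dagger}$ and $\partial_wt_p=\tr{A_pH_p^2}/\tr{H_p^2}$, these give the second equality in \eqref{sigma}. Note that $\alpha(p,p)=\tr{H_p^2}\sigma(p)$. Near a bulk point $\xi$, Taylor's formula gives
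\begin{equation}\label{taylor}
\Psi(z,w)=\Psi(z,\bar\xi)+\Psi(\xi,w)-\Phi(\xi)+\sigma(\ul\xi)(z-\xi)(w-\bar\xi)+O(\|(z,w)-\ul\xi\|^3).
\end{equation}
Since $\overline{\Psi(z,\bar\xi)}=\Psi(\xi,\bar z)$, the case $w=\bar z$ reads
\begin{equation}\label{diast}
2\re\Psi(\xi,\bar z)-\Phi(\xi)-\Phi(z)=-\sigma(\ul\xi)|z-\xi|^2+O(|z-\xi|^3).
\end{equation}

\subsection{Matrix variables}
We need a weighted correlation function. It depends on two $n$-tuples $b,f$ of points of $\C^2$, written $b_k=(z_k,w_k)$ and $f_k=(x_k,y_k)$. Given distinct indices $i_1,\dots,i_n$, let $P(\zeta)$ and $\bar P(\zeta)$ be the products of $\zeta-\lambda_j$ and of $\zeta-\bar\lambda_j$ over the other indices $j$. For real $b=\ul z$, define $\cG_n$ by requiring that, for all test functions $\varphi$,
\begin{equation}\label{Gdef}
\E\sum_{i_1,\dots,i_n}\varphi(\lambda_{i_1},\dots,\lambda_{i_n})\prod_{k=1}^n\frac{P(x_k)\bar P(y_k)}{|P(\lambda_{i_k})|^2}
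=\int_{\C^n}\varphi(z)|\Delta(z)|^2\,\cG_n(\ul z;f)\,dz .
\end{equation}
Put $\cF_n(b;f)=\Delta(x)\Delta(y)\cG_n(b;f)$ and $\cF_0=1$. Then $R_N^{(n)}(z)=\cF_n(\ul z;\ul z)$.

The integration variables are three $n\times n$ matrices: a strictly upper triangular $T$, a Hermitian $S$ and a general $Y$. Each carries Lebesgue measure on its independent entries. Given $D=\diag(d_1,\dots,d_n)>0$, set
\[
\cQ=(A^*-w-T^*)(A-z-T)+D+iS,\qquad
\cM=\begin{pmatrix}A-x&-Y^*\\ Y&A^*-y\end{pmatrix}.
\]
Let $V=[v_1,\dots,v_n]$ be an $N\times n$ matrix, and let $v\in\C^n\otimes\C^N$ be its stacked columns. When $\re\cQ>0$, let $\E_\cQ$ denote integration against $(N/\pi)^{nN}\det\cQ\,e^{-Nv^*\cQ v}dV$, and put
\[
\Pi=\E_\cQ\det\begin{pmatrix}\cM&I_{2n}\otimes V\\-I_{2n}\otimes V^*&0\end{pmatrix}.
\]

\begin{proposition}\label{rep}
For real $b$, any $D>0$ and large $N$,
\begin{equation}\label{repeq}
\cG_n(b;f)=\frac1{(2\pi)^n}\Big(\frac N\pi\Big)^{2n^2}\int e^{N\Tr(D+iS)-N\|Y\|^2}\,\frac{\Pi}{\det\cQ}\,dT\,dS\,dY .
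\end{equation}
\end{proposition}

\begin{proof}
We use the partial Schur decomposition \cite[Section 4]{MO}. For a matrix with marked eigenvalues $z_n,\dots,z_1$, choose successively orthonormal vectors $v_n,\dots,v_1$ with $(X-z_k)v_k\in\operatorname{span}\{v_l:l>k\}$. The remaining parameters are the compression $X'$ of $X$ to their orthogonal complement, and the entries above the diagonal in the first $n$ rows. With surface measure on the successive spheres, the Jacobian is $(2\pi)^{-n}|\Delta(z)|^2\prod_k|\det(X'-z_k)|^2$. Its last factor cancels the denominator in \eqref{Gdef}.

The entries above the diagonal integrate out. The column belonging to $v_k$ contributes the density
\[
\Big(\frac N\pi\Big)^N\int\exp\Big(-N\Big\|(A-z_k)v_k-\sum_{l>k}T_{kl}v_l\Big\|^2\Big)\prod_{l>k}dT_{kl}.
\]
The product of the surface measures is $2^n\delta(V^*V-I)\,dV$, where
\begin{equation}\label{delta}
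\delta(V^*V-I)=\prod_k\delta(\|v_k\|^2-1)\prod_{k<l}\delta^{(2)}(v_k^*v_l)
=\frac1{2^n}\Big(\frac N\pi\Big)^{n^2}\int e^{iN(\Tr S-v^*Sv)}dS .
\end{equation}
Hence
\begin{equation}\label{schur}
\cG_n=\frac1{\pi^n}\Big(\frac N\pi\Big)^{nN}\int\delta(V^*V-I)\,e^{-N\|(A-z-T)v\|^2}\,
\E\prod_k\det(X'-x_k)\det(X'^*-y_k)\,dV\,dT .
\end{equation}
Here $X'$ is the compression $A'$ of $A$ plus a Gaussian matrix with entries of variance $1/N$.

The duality formula \cite{Gr,LZ} states that the expectation equals
\[
\Big(\frac N\pi\Big)^{n^2}\int e^{-N\|Y\|^2}\det\begin{pmatrix}A'-x&-Y^*\\Y&A'^*-y\end{pmatrix}dY .
\]
Indeed, both expressions are the Berezin integral of
\[
\exp\Big(\bar\chi(A'-x)\chi+\bar\chi'(A'^*-y)\chi'-N^{-1}\sum_{k,l}(\bar\chi_k\cdot\chi'_l)(\bar\chi'_l\cdot\chi_k)\Big).
\]
When $V^*V=I$, the last determinant is the bordered determinant in $\Pi$, and $e^{N(\Tr D-v^*Dv)}=1$. Inserting this factor and using \eqref{delta} gives \eqref{repeq}. Fourier inversion is legitimate because \eqref{repeq} converges absolutely, by Lemmas \ref{boson} and \ref{fermion} and the bound \eqref{Pibound} below.
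\end{proof}

\subsection{Sketch of the proof for Theorem \ref{main}}
The first step is an expansion to all orders whose coefficients stay holomorphic when points collide. Let $z^0\in\C^n$. Let $I_1,\dots,I_s$ be the classes of indices with equal $z^0_k$, and let $\Gamma$ be the group of permutations that preserve each class. Put $f^\gamma_k=(x_k,y_{\gamma(k)})$.

\begin{proposition}\label{expansion}
There is $\delta=\delta(z^0,M,\kappa)>0$ such that the following holds whenever $z^0\in\cB_\kappa^n$. For large $N$, $\cG_n$ extends holomorphically to the polydisc $\mathbb D$ of radius $\delta$ about $b=f=\ul{z^0}$. On $\mathbb D$, for every $J$,
\begin{equation}\label{expeq}
\cF_n(b;f)=\Big(\frac N\pi\Big)^n\sum_{\gamma\in\Gamma}\sgn(\gamma)\,e^{N\sum_k(\Psi(f_k^\gamma)-\Psi(b_k))}
\Big(\sum_{j<J}\frac{a^{(n)}_j(b;f^\gamma)}{N^j}+O(N^{-J})\Big).
\end{equation}
The $a_j^{(n)}$ are holomorphic and bounded on $\mathbb D$. They are unchanged when the points $f_k$ are permuted by $\Gamma$, and when $A$ is replaced by $A\otimes I_m$. All bounds depend only on $z^0,M,\kappa,J$.
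\end{proposition}

The second step identifies the coefficients. Let $L=\log\alpha$, extended bilinearly to signed measures, and let $\Box_p=\partial_z\partial_w$ act on the point $p=(z,w)$.

\begin{proposition}\label{coef}
The function $\alpha$ is symmetric. If $\delta$ is small enough and $\mu=\sum_k(\delta_{f_k}-\delta_{b_k})$, then on $\mathbb D$
\begin{gather}
a_0^{(n)}(b;f)=e^{-L(\mu,\mu)/2}\prod_k\sqrt{\sigma(b_k)\sigma(f_k)},\qquad a_1^{(n)}(b;b)=0,\label{a01}\\
a_2^{(2)}(q,p;q,p)-\sigma(q)a_2^{(1)}(p;p)-\sigma(p)a_2^{(1)}(q;q)=-\Box_q\Box_pL(q,p).\label{a2}
\end{gather}
\end{proposition}

Suppose $\gamma$ moves the points by a distance of order $d$. Its term in \eqref{expeq} carries a factor $e^{-cNd^2}$. By symmetry, $L(\mu,\mu)=O(d^4)$ and $a_1=O(d^2)$ in that term, so both corrections are of order $N^{-2}$. The maximum principle then turns this additive error into a relative one.

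\subsection{Maximum lemmas}

\begin{lemma}\label{boson}
Let $b=\ul z$ with $|z_k|\le R$, and let $\eps\le d_k\le R$. Then
\[
|\det\cQ|\ge(1+\|T\|^2+\|S\|^2)^{cN}\exp\Big(N\sum_k(\phi(\ul{z_k},d_k)+d_k)\Big).
\]
If $b$ is moved by a small amount $\delta$, this bound holds with an extra factor $e^{-C\delta N}$, and $\re\cQ\ge\eps/2$. The constants depend on $n,M,R,\eps$.
\end{lemma}

\begin{proof}
Put $\mathcal A=A-z-T$ and $\cQ_0=\mathcal A^*\mathcal A+D$. Let $\mathcal A'$ and $D'$ be the corners formed by the first $k-1$ blocks, and let $T_k$ be the part of the $k$th column of $T$ above the diagonal. As $\mathcal A$ is block triangular, the $k$th pivot in block Gaussian elimination of $\cQ_0$ is
\[
(A-z_k)^*(A-z_k)+d_k+T_k^*(1+\mathcal A'D'^{-1}\mathcal A'^*)^{-1}T_k .
\]
(Dropping the last term gives a known determinantal inequality, cf.\ \cite{Li}.) That term is at least $cu_k$, where $u_k=\|T_k\|^2/(1+\sum_{l<k}\|T_l\|^2)$. It therefore increases the determinant of the pivot by a factor at least $(1+u_k)^{cN}$. Moreover $\prod_k(1+u_k)=1+\|T\|^2$.

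The Hermitian matrix $\tilde S=\cQ_0^{-1/2}S\cQ_0^{-1/2}$ has at least $N$ eigenvalues of modulus at least $c\|S\|/(1+\|T\|^2)$. So
\[
|\det(1+i\tilde S)|\ge\big(1+\|S\|^2/(1+\|T\|^2)^2\big)^{cN},
\]
and the first claim follows. Moving $b$ changes $\cQ_0^{-1/2}\cQ\cQ_0^{-1/2}=1+i\tilde S$ by $O(\delta)$ in operator norm, uniformly in $T$ and $S$. Since $\|(1+i\tilde S)^{-1}\|_{\rm op}\le1$, the other claims follow.
\end{proof}

\begin{lemma}\label{fermion}
For $0<\eps\le1$ put $F_\eps(Y)=\frac1{2N}\log\det(\cM^*\cM+\eps)-\|Y\|^2$. For $f$ in a bounded set,
\begin{equation}\label{F1}
F_\eps(Y)\le\min\Big\{n\eps+\frac12\sum_k(\Phi(x_k)+\Phi(\bar y_k)),\ C-\frac12\|Y\|^2\Big\}.
\end{equation}
Let $z^0\in\cB_\kappa^n$, $d_k=t_{\ul{z_k^0}}$ and $\cY=\{Y:Y^*Y=D,\ [Y,z^0]=0\}$. If $f$ is within $\delta\le 1$ of $\ul{z^0}$ and $\|Y\|\le R$, then
\begin{equation}\label{F2}
F_\eps(Y)\le\sum_k\Phi(z_k^0)+C(\eps+\delta)-c\dist(Y,\cY)^2,
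\end{equation}
with constants depending on $z^0,M,\kappa,R$.
\end{lemma}

\begin{proof}
Write $\cM^*\cM+\eps=\mathcal D+\mathcal O$, where $\mathcal D$ consists of the $2n$ diagonal blocks
\[
(A-x_k)^*(A-x_k)+(Y^*Y)_{kk}+\eps,\qquad (A-\bar y_k)(A-\bar y_k)^*+(YY^*)_{kk}+\eps .
\]
The matrix $\mathcal E=\mathcal D^{-1/2}\mathcal O\mathcal D^{-1/2}$ has trace zero and spectrum in $(-1,2n]$. Hence $\log\det(1+\mathcal E)\le-c\Tr\mathcal E^2$, and
\[
F_\eps(Y)\le n\eps+\frac12\sum_k\Big(\phi(\ul{x_k},(Y^*Y)_{kk}+\eps)+\phi(\ul{\bar y_k},(YY^*)_{kk}+\eps)\Big)-\frac cN\Tr\mathcal E^2 .
\]
This implies \eqref{F1}.

Now let $f=\ul{z^0}$ and $\|Y\|\le R$. The blocks of $\mathcal O$ are scalar. They include the off-diagonal entries of $Y^*Y$ and the entries of $[Y,z^0]$. Also $\phi(\ul{z_k^0},\cdot)$ is uniformly concave on bounded sets, with its maximum at $d_k$. Therefore
\[
F_\eps(Y)\le\sum_k\Phi(z_k^0)+C\eps-c\|Y^*Y-D\|^2-c\|[Y,z^0]\|^2 .
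\]
Deleting the entries of $Y$ between different classes moves $Y$ by $O(\|[Y,z^0]\|)$. Polar decomposition of the remaining blocks then gives \eqref{F2} with $\delta=0$. Moving $f$ by $\delta$ changes $\cM^*\cM$ by $O(\delta)$ in operator norm, so it suffices to replace $\eps$ by $\eps+C\delta$.
\end{proof}

The bordered determinant in $\Pi$ is a signed sum of at most $N^C$ terms. Each is a monomial of degree $4n^2$ in $V,\bar V$ times a minor of $\cM$ of size $2nN-2n^2$. Such a minor is bounded by the product of that many largest singular values. By Wick's formula, whenever $\re\cQ\ge\eps/2$,
\begin{equation}\label{Pibound}
e^{-N\|Y\|^2}|\Pi|\le C_\eps N^Ce^{NF_\eps(Y)} .
\end{equation}

\begin{lemma}\label{apriori}
For every $\eps>0$, uniformly for $z,x,y$ in bounded sets and for large $N$,
\begin{equation}\label{ap1}
|\cG_n(\ul z;f)|\le\exp\Big(N\eps+N\sum_k\big(\tfrac12\Phi(x_k)+\tfrac12\Phi(\bar y_k)-\Phi(z_k)\big)\Big).
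\end{equation}
For all $z,x,y$,
\begin{equation}\label{ap2}
|\cG_n(\ul z;f)|\le C^Ne^{-N\|z\|^2/2}\prod_k(1+|x_k|)^N(1+|y_k|)^N .
\end{equation}
\end{lemma}

\begin{proof}
Let $d_k-\eps\in[0,1]$ be the maximiser of $\phi(\ul{z_k},\cdot)$. Since $\partial_t\phi\ge-1$, we have $\phi(\ul{z_k},d_k)\ge\Phi(z_k)-\eps$. Insert Lemma \ref{boson}, \eqref{F1} and \eqref{Pibound} in \eqref{repeq}, and rename $\eps$. This gives \eqref{ap1}.

For \eqref{ap2} use \eqref{schur}. When $V^*V=I$, we have $\|(A-z-T)v\|^2\ge\frac12\|z+T\|^2-nM^2$. Both $(N/\pi)^{nN}\int\delta(V^*V-I)\,dV$ and $\E(1+\|X'\|_{\rm op})^{2nN}$ are at most $C^N$.
\end{proof}

\section{Proofs of Propositions \ref{expansion}, \ref{coef} and the main results}

\subsection{Proof of Proposition \ref{expansion}}
We use two known facts.

\emph{Laplace's method with parameters} (see \cite[Section 2]{Sj}). Let $\psi(u,\lambda)$ and $g(u,\lambda)$ be holomorphic and bounded near $0\in\C^d\times\C^{d'}$. Suppose that $\partial_u\psi(0,0)=0$ and that $\re(\psi(u,0)-\psi(0,0))\le-c\|u\|^2$ for real $u$. Then for each small $r>0$ and all sufficiently small $\lambda$, there is a unique small critical point $u_\lambda$, and for every $J\ge0$
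\[
\int_{u\in\mathbb R^d,\ \|u\|\le r}e^{N\psi}g\,du=\Big(\frac{2\pi}N\Big)^{d/2}e^{N\psi(u_\lambda,\lambda)}\Big(\sum_{j<J}\frac{g_j(\lambda)}{N^j}+O(N^{-J})\Big).
\]
The $g_j$ are bounded and holomorphic, and are determined by the derivatives of $\psi$ and $g$ at $u_\lambda$. In particular $g_0=g\det(-\partial_u^2\psi)^{-1/2}$. The constants depend only on $J$, the dimensions, the neighbourhood and the assumed bounds. To see this, translate the real ball by $u_\lambda$, at an exponentially small relative cost by Stokes' theorem, and apply Taylor's formula.

\emph{The Eynard--Prats Ferrer formula} \cite[Theorem 4.1]{EP}, with the sign of the second argument reversed. Let $F(\mathsf x,\mathsf y)$ be a polynomial in two $m\times m$ matrices, invariant under simultaneous conjugation. Let $g=Fe^{\beta\Tr\mathsf x\mathsf y}$ with $\beta>0$. For diagonal $x,y$,
\begin{equation}\label{EP}
\Delta(x)\Delta(y)\int_{U(m)}g(x,U^*yU)\,dU=c_m\sum_{\gamma,\gamma'\in S_m}\sgn(\gamma\gamma')\int g(x_\gamma+W,y_{\gamma'}-W^*)\,dW .
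\end{equation}
Here $W$ runs over strictly upper triangular matrices, and $c_m$ depends only on $m$.

We will choose small numbers $r$, $\rho$ and $\delta$, in this order.

\medskip
{\bf Step 1: Concentration.} Take $d_k=t_{\ul{z_k^0}}$. By Lemma \ref{boson}, \eqref{F1} and \eqref{Pibound}, the integral \eqref{repeq} converges uniformly on $\mathbb D$. It defines the holomorphic extension of $\cG_n$. The same bounds show that the region $\|Y\|>R$ contributes $O(e^{-cN})$ if $R$ is large. Using also \eqref{F2}, with $\eps$ and $\delta$ much smaller than $r^2$, we may restrict the integral to
\[
\|T\|^2+\|S\|^2+\dist(Y,\cY)^2\le r^2 .
\]
The error is $O(e^{-cN})$, with $c$ independent of $\delta$.

\medskip
{\bf Step 2: The nondegenerate directions.} Let $\cU=\prod_aU(I_a)$, so that $\cY=\cU\sqrt D$. Polar decomposition of the diagonal blocks gives $Y=U(\sqrt D+\Xi)$, where $U\in\cU$ and $\Xi$ has Hermitian diagonal blocks. Then $\|\Xi\|=\dist(Y,\cY)$ and $dY=\mathcal J(\Xi)\,dU\,d\Xi$, where $\mathcal J$ is a polynomial invariant under conjugation by $\cU$. Conjugating $\cM$ by $\diag(I,U)$ leaves $\Pi$ unchanged, removes $U$ from $Y$, and replaces $y$ by $U^*yU$. Thus
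\begin{equation}\label{Gg}
\cG_n=\int_\cU g(x,U^*yU)\,dU+O(e^{-cN}).
\end{equation}
Here $g(\mathsf x,\mathsf y)$ is the remaining integral over $u=(T,S,\Xi)$, $\|u\|\le r$, with $x,y$ replaced by block diagonal matrices $\mathsf x,\mathsf y$. It is holomorphic. It is also \emph{invariant}, by which we mean unchanged under simultaneous conjugation by $\cU$.

At the centre, where $u=0$ and $b=f=\ul{z^0}$, both $\cM$ and $\cQ$ have bounded inverses. Nearby, the integrand is $e^{N\psi}$ times an amplitude, with
\[
\psi=\tfrac1N\log\det\cM-\Tr YY^*-\tfrac1N\log\det\cQ+\Tr(D+iS).
\]
We continue $\psi$ holomorphically in the real coordinates of $u$. The amplitude is
\[
\mathcal J(\Xi)\,\E_\cQ\det\big((I_{2n}\otimes V^*)\cM^{-1}(I_{2n}\otimes V)\big).
\]
By Wick's formula it is a polynomial of bounded degree in $1/N$. Its coefficients are polynomials in $\Xi$ and in normalised traces of products of blocks of $\cM^{-1}$ and $\cQ^{-1}$. These coefficients and $\psi$ are bounded and holomorphic on a fixed neighbourhood of the centre. They do not change under $A\mapsto A\otimes I_m$.

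For diagonal $(\mathsf x,\mathsf y)=(x,y)$, the following point is critical for $\psi$:
\begin{equation}\label{saddle}
T=T^*=0,\qquad D+iS=\diag(t_{b_k}),\qquad Y=Y^*=\diag(\sqrt{t_{f_k}}),
\end{equation}
where $T^*$ and $Y^*$ denote the holomorphic continuations. Indeed $\cM$ and $\cQ$ are then direct sums over $k$, so the derivatives in off-diagonal entries vanish. In the diagonal variables, $\psi=\sum_k(\phi(f_k,Y_{kk}^2)-\phi(b_k,d_k+iS_{kk}))$.

For the central parameter values, Lemma \ref{boson} and \eqref{F2} with $\eps\to0$ give $\re\psi\le-c\|u\|^2$ for real $u$. Laplace's method now yields
\begin{equation}\label{gexp}
g=N^{n+n'}e^{N\cS}\Big(\sum_{j<J}g_jN^{-j}+O(N^{-J})\Big),\qquad n'=\sum_a\binom{|I_a|}2 .
\end{equation}
The critical value $\cS(\mathsf x,\mathsf y)$ is holomorphic and invariant. It depends on $b$ only through an additive term, and
\begin{equation}\label{Sdiag}
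\cS(x,y)=\sum_k(\Psi(f_k)-\Psi(b_k)).
\end{equation}

\medskip
{\bf Step 3: From unitary to triangular integrals.} Put $\eta=(\mathsf x-z^0,\mathsf y-\bar z^0)$, and let $\cS_2$ be the Taylor polynomial of $\cS$ of degree two in $\eta$. An invariant bilinear form is determined by its values on diagonal pairs: diagonalise the first argument and average over diagonal unitaries. So \eqref{Sdiag} gives
\[
\cS_2=\cS'(\mathsf x)+\cS''(\mathsf y)+B(\eta),\qquad B(\eta)=\sum_a\sigma_a\Tr_{I_a}(\mathsf x-z^0)(\mathsf y-\bar z^0),
\]
where $\sigma_a=\sigma(\ul{z^0_k})$ for $k\in I_a$. The terms $\cS'$ and $\cS''$ depend only on the eigenvalues of the blocks. Let $W$ be block diagonal and strictly upper triangular, and let $\gamma,\gamma'\in\Gamma$. Then $\cS'+\cS''$ takes one value, of size $O(\delta)$, at all the points $(x,U^*yU)$ and $(x_\gamma+W,y_{\gamma'}-W^*)$.

The function $F=N^{-n-n'}ge^{-N\cS_2}$ is holomorphic and invariant. On $\|\eta\|\le\rho$ it is bounded by $M_\rho=Ce^{CN\rho^3}$. Let $F_\ell$ be its Taylor polynomial of degree $\ell=\lfloor\sigma_*N\rho^2/4\rfloor$, where $\sigma_*=\min_a\sigma_a$. The homogeneous part of degree $j$ is at most $M_\rho(\|\eta\|/\rho)^j$. Hence
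\[
|F-F_\ell|\le2^{-\ell}M_\rho\quad\text{for }\|\eta\|\le\rho/2,\qquad
|F_\ell|\le(\ell+1)M_\rho\,e^{\sigma_*N\|\eta\|^2/4}\quad\text{for all }\eta .
\]
At $(x_\gamma+W,y_{\gamma'}-W^*)$ we have $\|\eta\|^2=2\|W\|^2+O(\delta^2)$ and $\re B\le-\sigma_*\|W\|^2+O(\delta^2)$.

Apply \eqref{EP} to $F_\ell e^{NB}$, one block at a time. Discard the region $\|W\|>\rho/4$, and then replace $F_\ell$ by $F$ on both sides. By the bounds above,
\begin{equation}\label{local}
\prod_a\Delta(x_{I_a})\Delta(y_{I_a})\int_\cU g(x,U^*yU)\,dU
=c'\sum_{\gamma,\gamma'\in\Gamma}\sgn(\gamma\gamma')\int_{\|W\|\le\rho/4}g(x_\gamma+W,y_{\gamma'}-W^*)\,dW
\end{equation}
up to an error of at most $N^Ce^{N(C\rho^3+C\delta-c\rho^2)}$, where $c'=\prod_ac_{|I_a|}$. This error is $O(e^{-cN})$ if $\rho$ is small and $\delta$ is much smaller than $\rho^2$.

\medskip
{\bf Step 4: The triangular integrals.} For the central parameter values, the phase $\cS(x+W,y-W^*)$ equals $-\sum_a\sigma_a\|W_{I_a}\|^2+O(\|W\|^3)$. By invariance under diagonal unitaries, $W=0$ is a critical point for all diagonal $x,y$. Apply Laplace's method to each term of \eqref{gexp}, including the bounded holomorphic remainder. Each integral on the right of \eqref{local} then has an expansion
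\[
N^ne^{N\cS(x_\gamma,y_{\gamma'})}\sum_j\tilde a_j(b;x_\gamma,y_{\gamma'})N^{-j}.
\]
Collecting the pairs with the same $\gamma'\gamma^{-1}$ symmetrises $\tilde a_j$ over simultaneous permutations of $x$ and $y$. Multiply by the factors of $\Delta(x)\Delta(y)$ that join different classes; these are $\Gamma$-invariant in $x$ and in $y$. By \eqref{Gg} and \eqref{Sdiag} we obtain \eqref{expeq}. The errors $O(e^{-cN})$ are absorbed because $\cS(x,y)=O(\delta)$. \qed

\subsection{Proof of Proposition \ref{coef}}\label{sec:coef}
The coefficients do not change under $A\mapsto A\otimes I_m$. We therefore fix a matrix $A_0$ of size $N_1$, take $A=A_0\otimes I_m$, and let $N=mN_1\to\infty$.

Suppose $(\ul z;\ul z)\in\mathbb D$ and the $z_k$ are distinct. By \eqref{diast}, near this point the terms $\gamma\ne{\rm id}$ in \eqref{expeq} are exponentially smaller than the identity term. By uniqueness of asymptotic expansions, the $a_j$ agree there with the coefficients obtained by taking $z$ as the centre. By the identity theorem, we may thus assume that $z^0$ has distinct coordinates. Uniqueness also shows that the coefficients, like $\cF_n$, are symmetric under relabelling of the pairs $(b_k,f_k)$.

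\medskip
{\bf Step 1: The leading coefficient.} Now $\cU$ is the diagonal torus, and $a_0$ comes from the Gaussian approximation of \eqref{repeq} at \eqref{saddle}. There $\cQ^{-1}=\bigoplus_kH_{b_k}$ and $\cM^{-1}=\bigoplus_kG_{f_k}$, with
\[
G_p=\begin{pmatrix}H_pA_p^\dagger&\sqrt{t_p}\,H_p\\-\sqrt{t_p}\,\tilde H_p&A_pH_p\end{pmatrix}.
\]
The leading Wick term replaces $v_l^*Ev_{l'}$ by $\delta_{ll'}\tr{EH_{b_l}}$, for each block $E$ of $\cM^{-1}$. By \eqref{alpha}, the leading term of $\Pi/\det\cM$ is $\prod_{k,l}\alpha(f_k,b_l)$. The variables $S_{kk}$ and $Y_{kk}$ together contribute $2\pi^2N^{-1}(\tr{H_{b_k}^2}\tr{H_{f_k}^2})^{-1/2}$.

For the other variables, write
\[
e_0=\tr{H_pH_q},\quad e_1=\tr{A_pH_pH_q},\quad e_2=\tr{H_qH_pA_p^\dagger},\quad e_3=\tr{\tilde H_pH_q},
\]
so that $\alpha(p,q)=e_1e_2+t_pe_0e_3$. Expand the logarithms in $\psi$ to second order and use \eqref{res}. For each $k<l$, this gives two sesquilinear forms in $-\psi$. The first is in $(T_{kl},S_{kl})$, with $(p,q)=(b_k,b_l)$. The second is in $(Y_{kl},\overline{Y_{lk}})$, with $(p,q)=(f_k,f_l)$. Their matrices are
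\[
\begin{pmatrix}t_pe_3&ie_2\\ie_1&e_0\end{pmatrix}
\qquad\text{and}\qquad
\Sigma=\begin{pmatrix}1-\tr{A_pH_pH_qA_q^\dagger}&\sqrt{t_pt_q}\,\tr{H_pH_q}\\
\sqrt{t_pt_q}\,\tr{\tilde H_p\tilde H_q}&1-\tr{A_qH_qH_pA_p^\dagger}\end{pmatrix}.
\]
The first has determinant $\alpha(p,q)$. For the second, write $p-q=(\epsilon_1,\epsilon_2)$, so that $A_q=A_p+\epsilon_1$ and $A_q^\dagger=A_p^\dagger+\epsilon_2$. By \eqref{res},
\begin{gather*}
\Sigma_{11}=t_pe_0-\epsilon_2e_1,\qquad \Sigma_{22}=t_pe_0-\epsilon_1e_2,\\
t_q\tr{\tilde H_p\tilde H_q}=1-\tr{A_q^\dagger\tilde H_pA_qH_q}=t_pe_0-\epsilon_2e_1-\epsilon_1e_2-\epsilon_1\epsilon_2e_3 .
\end{gather*}
Therefore
\begin{equation}\label{Dalpha}
\det\Sigma=\epsilon_1\epsilon_2\,\alpha(p,q).
\end{equation}
Since $\det\Sigma$ is symmetric in $p$ and $q$, so is $\alpha$.

Each form contributes $(\pi/N)^2$ divided by its determinant. The factors $\epsilon_1\epsilon_2$ cancel $\Delta(x)\Delta(y)$, and we obtain
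\[
a_0^{(n)}=\prod_k\big(\tr{H_{b_k}^2}\tr{H_{f_k}^2}\big)^{-1/2}\ \frac{\prod_{k,l}\alpha(f_k,b_l)}{\prod_{k<l}\alpha(b_k,b_l)\alpha(f_k,f_l)} .
\]
As $\alpha(p,p)=\tr{H_p^2}\sigma(p)$, this is the first formula in \eqref{a01}.

\medskip
{\bf Step 2: An interpolation identity.} Let $n\ge0$, and let $h$ be a polynomial of degree less than $N-n$. Put $P_j(\zeta)=P(\zeta)/(\zeta-\lambda_j)$. Lagrange interpolation at the unmarked eigenvalues gives
\[
h(\xi)=\sum_jh(\lambda_j)\frac{P_j(\xi)\bar P_j(\bar\lambda_j)}{|P_j(\lambda_j)|^2}.
\]
Insert this in \eqref{Gdef} and treat $\zeta=\lambda_j$ as one more marked eigenvalue. Passing from $P$ to $P_j$ produces the factor $\prod_k(x_k-\zeta)(y_k-\bar\zeta)|z_k-\zeta|^{-2}$. With $\hat h(\zeta)=h(\zeta)\prod_k(x_k-\zeta)$ we get, for real $b=\ul z$,
\begin{equation}\label{lagr}
\hat h(\xi)\,\cF_n(b;f)=\int_\C\hat h(\zeta)\,\cF_{n+1}\big(b,\ul\zeta;f,(\xi,\bar\zeta)\big)\,d^2\zeta .
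\end{equation}
The Gaussian decay in \eqref{schur} gives absolute convergence and continuity in $z$.

Let $z_1,\dots,z_n,\xi$ be distinct bulk points and put $t=t_{\ul\xi}$. We choose a polynomial that peaks at $\xi$:
\[
h=h_0^{m-n-1},\qquad h_0(\zeta)=\det\big((A_0^*-\bar\xi)(A_0-\zeta)+t\big).
\]
Apply Cauchy--Binet and Cauchy--Schwarz to the $2N_1\times N_1$ matrices $\binom{A_0-\zeta}{\sqrt t}$ and $\binom{A_0-\xi}{\sqrt t}$. This gives
\begin{equation}\label{peak}
\frac1{N_1}\log\Big|\frac{h_0(\zeta)}{h_0(\xi)}\Big|\le\frac{\phi(\ul\zeta,t)-\Phi(\xi)}2\le\frac{\Phi(\zeta)-\Phi(\xi)}2 .
\end{equation}
The first inequality is strict for $\zeta\ne\xi$, because the two column spaces then differ.

Divide \eqref{lagr} by its left side, and fix a small disc about $\xi$. If $f$ is close enough to $b$, the exterior of this disc contributes $O(e^{-cN})$. For large $|\zeta|$ this follows from \eqref{ap2}. On the remaining compact set it follows from \eqref{ap1} and the strict inequality in \eqref{peak}.

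Near $\xi$ we use Proposition \ref{expansion}. Define holomorphic functions $r_j(\zeta,\xi,\omega)$, which also depend holomorphically on $b$ and $f$, by the formal quotient
\[
\sum_jr_jN^{-j}=\frac{\sum_ja_j^{(n+1)}(b,(\zeta,\omega);f,(\xi,\omega))N^{-j}}{\sum_ja_j^{(n)}(b;f)N^{-j}} .
\]
Put
\[
\Theta(\zeta)=\frac1{N_1}\log\frac{h_0(\zeta)}{h_0(\xi)}+\Psi(\xi,\bar\zeta)-\Phi(\zeta),\qquad
\cL[u]=\frac N\pi\int\chi(\zeta)\,e^{N\Theta(\zeta)}u(\zeta,\xi,\bar\zeta)\,d^2\zeta .
\]
Here $\chi$ is $(h_0(\xi)/h_0(\zeta))^{n+1}\prod_k\frac{x_k-\zeta}{x_k-\xi}$ times a smooth cutoff equal to one on the small disc. So $\chi$ is independent of $N$, holomorphic near $\xi$, and $\chi(\xi)=1$. We have shown that, for every $J$,
\begin{equation}\label{one}
\cL\Big[\sum_{j<J}r_jN^{-j}\Big]=1+O(N^{-J}).
\end{equation}

\medskip
{\bf Step 3: Integration by parts.} By \eqref{peak} and \eqref{diast}, $\re\Theta\le-c|\zeta-\xi|^2$ on the support of $\chi$. Moreover $\Theta(\xi)=0$, and
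\[
\partial_{\bar\zeta}\Theta=-(\zeta-\xi)\,\theta(\zeta,\xi,\bar\zeta),\qquad \theta(\zeta,\xi,\omega)=\int_0^1\sigma(\xi+s(\zeta-\xi),\omega)\,ds .
\]
The Cauchy--Pompeiu formula and integration by parts give, up to $O(e^{-cN})$,
\[
\cL[\theta]=1,\qquad \cL[(\zeta-\xi)\theta u]=N^{-1}\cL[\partial_\omega u]
\]
for every holomorphic $u$. The first identity and the bound on $\re\Theta$ imply that $\cL[u]\to(u/\theta)(\xi,\xi,\bar\xi)$.

Thus \eqref{one} forces $r_0-\theta$ to vanish at $(\xi,\xi,\bar\xi)$ when $b$ is real and $f$ is near $b$. By the identity theorem it vanishes whenever $\zeta=\xi$, so it is divisible by $\zeta-\xi$. The second identity moves this term to the next order in $1/N$, where the argument repeats. We obtain holomorphic functions $s_j$ with
\begin{equation}\label{rec}
r_0-\theta=(\zeta-\xi)\theta s_0,\qquad r_j+\partial_\omega s_{j-1}=(\zeta-\xi)\theta s_j\quad(j\ge1).
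\end{equation}

\medskip
{\bf Step 4: The next two coefficients.} Put $p=(\xi,\omega)$ and $\nu=\delta_p-\delta_{(\zeta,\omega)}$. By Step 1,
\[
r_0=\sqrt{\sigma(\zeta,\omega)\sigma(p)}\;e^{-L(\nu,\mu)-L(\nu,\nu)/2}
=\theta\big(1+(\zeta-\xi)\partial_\xi L(p,\mu)\big)+O(|\zeta-\xi|^2).
\]
So at $\zeta=\xi$ we have $s_0=\partial_\xi L(p,\mu)$ and $r_1=-\Box_pL(p,\mu)$. With $\hat a^{(n)}=a_1^{(n)}/a_0^{(n)}$ we have $r_1=r_0(\hat a^{(n+1)}-\hat a^{(n)})$. Hence
\begin{equation}\label{cancel}
\hat a^{(n+1)}(b,p;f,p)=\hat a^{(n)}(b;f)-\sigma(p)^{-1}\Box_pL(p,\mu).
\end{equation}
If $f=b$, then $\mu=0$. Induction from $\hat a^{(0)}=0$ gives $a_1^{(n)}(b;b)=0$.

Finally take $n=1$ and $b=f=q$, and let $r_j^0,s_j^0$ be the corresponding functions for $n=0$. Then $r_0=r_0^0$ and $s_0=s_0^0$. Applying \eqref{cancel} with the roles of the two points exchanged gives
\[
r_1-r_1^0=-r_0\,\sigma(q)^{-1}\Box_qL(q,\nu).
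\]
By \eqref{rec}, at $\zeta=\xi$,
\[
s_1-s_1^0=\sigma(q)^{-1}\Box_q\partial_\xi L(q,p),\qquad r_2-r_2^0=-\sigma(q)^{-1}\Box_q\Box_pL(q,p).
\]
At $\zeta=\xi$ we also have $r_2^0=a_2^{(1)}(p;p)$ and $a_2^{(2)}(q,p;q,p)=\sigma(q)r_2+\sigma(p)a_2^{(1)}(q;q)$. This proves \eqref{a2}. \qed

\subsection{Proof of Theorem \ref{main}}
Denote the given configuration by $\zeta\in\cB_\kappa^n$. The set $\cB_\kappa$ lies in the disc $\{|z|\le M+1\}$, and a neighbourhood of it of fixed width lies in $\cB_{\kappa/2}$. Cover the $n$th power of that disc by finitely many polydiscs of radii $\delta(z^0,M,\kappa/2)/2$, with each $\delta$ small. The cover does not depend on $A$, so it suffices to treat $\zeta$ in one of these polydiscs.

Let $\mathbb P$ be the closed polydisc of radius $2nN^{-1/2}$ about $b=\ul\zeta$. On $\mathbb P$ define
\[
\mathsf R(b)=\cF_n(b;b),\qquad
\mathsf K(b)=\prod_{\mathcal C}\det\Big[\frac N\pi\sqrt{\sigma(z_k,w_l)\sigma(b_k)}\,e^{N(\Psi(z_k,w_l)-\Psi(b_k))}\Big]_{k,l\in\mathcal C}.
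\]
At $b=\ul\zeta$ these are the two quantities to be compared.

\medskip
{\bf Step 1: An additive estimate.} For $\gamma\in\Gamma$ put $d_\gamma^2=N^{-1}+\sum_k|\zeta_k-\zeta_{\gamma(k)}|^2$. Apply \eqref{taylor} on each cycle of $\gamma$, taking for $\xi$ one of the $\zeta_k$ in that cycle. Over a cycle,
\[
\re\sum_k(\zeta_k-\xi)(\bar\zeta_{\gamma(k)}-\bar\zeta_k)=-\frac12\sum_k|\zeta_k-\zeta_{\gamma(k)}|^2 .
\]
The other terms cancel or are $O(d_\gamma N^{-1/2}+d_\gamma^3)$. As $\delta$ is small, on $\mathbb P$ we get
\begin{equation}\label{decay}
\re\sum_k(\Psi(b_k^\gamma)-\Psi(b_k))\le-cd_\gamma^2+C/N .
\end{equation}

Next, let $\varphi(f)$ be bounded and holomorphic on the polydisc of radius $\delta$, and invariant when the $f_k$ are permuted by $\Gamma$. Then
\begin{equation}\label{sym}
|\varphi(b^\gamma)-\varphi(b)|\le Cd_\gamma^2\sup|\varphi|.
\end{equation}
Indeed, $b$ and $b^\gamma$ have the same average over each cycle. Expand both values about the configuration in which every point is replaced by its cycle average. There the gradient of $\varphi$ is constant along cycles, so the linear terms vanish.

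Taking $\varphi=a_1^{(n)}(b;\cdot)$ and using \eqref{a01} gives $a_1^{(n)}(b;b^\gamma)=O(d_\gamma^2)$. Let $\mu$ be the measure that corresponds to $f=b^\gamma$. Taking $\varphi=\sum_kL(f_k,q)$ gives $L(\mu,q)=O(d_\gamma^2)$, uniformly in $q$. Then $\varphi=\sum_kL(\mu,f_k)$ gives $L(\mu,\mu)=O(d_\gamma^4)$.

For large $N$ each component $\mathcal C$ lies in one class $I_a$. A permutation that does not preserve the components has $d_\gamma\ge N^{-1/3}$, and is negligible by \eqref{decay}. Comparing \eqref{expeq} for $J=2$ with the Leibniz expansion of $\mathsf K$, we obtain
\begin{equation}\label{add}
|\mathsf R-\mathsf K|\le CN^n\sum_{\gamma\in\Gamma}e^{-cNd_\gamma^2}\big(d_\gamma^4+N^{-1}d_\gamma^2+N^{-2}\big)+O(N^{n-2})\le CN^{n-2}\quad\text{on }\mathbb P .
\end{equation}

\medskip
{\bf Step 2: The relative error.} Let $E$ be the set of pairs $k<l$ with $|\zeta_k-\zeta_l|\le N^{-1/2}$, and put
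\[
\mathsf V(b)=\prod_{(k,l)\in E}N(z_k-z_l)(w_k-w_l).
\]
Both $\mathsf R/\mathsf V$ and $\mathsf K/\mathsf V$ are holomorphic. On the torus $|z_k-\zeta_k|=|w_k-\bar\zeta_k|=2kN^{-1/2}$, $1\le k\le n$, we have $|\mathsf V|\ge1$. By \eqref{add} and the maximum principle, $|(\mathsf R-\mathsf K)/\mathsf V|\le CN^{n-2}$ at $\ul\zeta$. It remains to prove that $\mathsf K/\mathsf V\ge cN^n$ at $\ul\zeta$ for large $N$.

Suppose this fails along a sequence of matrices and configurations with $N\to\infty$. Pass to a subsequence along which $E$ is constant, each $\sigma(\ul{\zeta_k})$ converges, and each $\sqrt N(\zeta_k-\zeta_l)$ converges in $\C\cup\{\infty\}$. The finite limits divide the indices into groups. In each group choose one point $\xi$ of $\zeta$, and put $u_k=\sqrt N(z_k-\xi)$ and $u_k'=\sqrt N(w_k-\bar\xi)$.

By \eqref{taylor} and \eqref{decay}, uniformly on $\mathbb P$,
\[
(\pi/N)^n\,\mathsf K=\prod_{\rm groups}\det\big[\sigma e^{\sigma u_k(u_l'-u_k')}\big]+o(1),
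\]
where $\sigma>0$ is the limiting value for the group. By the maximum principle on the same torus, this remains true at $\ul\zeta$ after division by $\mathsf V$. By the Harish-Chandra--Itzykson--Zuber formula, $\det[e^{\sigma u_k\bar u_l}]/|\Delta(u)|^2$ is a positive multiple of $\int e^{\sigma\Tr uU\bar uU^*}dU$, so it is continuous in $u$. It is also positive: expanding by Cauchy--Binet gives a sum of nonnegative terms, the first of which is a positive constant. Pairs outside $E$ satisfy $|u_k-u_l|\ge1$. So $N^{-n}\mathsf K/\mathsf V$ has a positive limit at $\ul\zeta$, a contradiction. \qed

\subsection{Proofs of Theorem \ref{tail} and the corollaries}

\begin{proof}[Proof of Theorem \ref{tail}]
Use the same finite cover, and \eqref{expeq} with $J=3$ for $n=1,2$. By \eqref{diast}, the transposition, if present, contributes $O(N^2e^{-cN^{1/3}})$. Now \eqref{a01} and \eqref{a2} give \eqref{taileq}.

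In the example $\tr{H_{\ul z}}=1$, so the eigenvalues of $H_{\ul z}$ are $(|z\mp a|^2+t)^{-1}=1\pm u$ for some $u\in(-1,1)$. Therefore
\[
\frac u{1-u^2}=2a\re z,\qquad |z|^2+a^2+t=\frac1{1-u^2}.
\]
On the imaginary axis $u=0$ and $t=1-a^2-|z|^2>0$. Substitution in \eqref{alpha} gives
\[
\alpha(\ul{z_1},\ul{z_2})=1+u_1u_2-a^2(1-u_1^2)(1-u_2^2).
\]
The coefficient of $u_1^2u_2^2$ in $\log\alpha$ is $-(1+2a^2)/(2(1-a^2)^2)$. The function $u$ depends only on $\re z$, and is odd with derivative $2a$ at $0$. This gives the stated value.

Every Hermitian kernel satisfies $\det[K(z_k,z_l)]_{k,l=1}^2\le K(z_1,z_1)K(z_2,z_2)$. Relative errors $o(N^{-2})$ would thus make the left side of \eqref{taileq} at most $o(1)$, which is false.
\end{proof}

\begin{proof}[Proof of Corollary \ref{micro}]
The function $\sigma(z,w)-\sigma(z,\bar z_0)\sigma(z_0,w)/\sigma(\ul{z_0})$ vanishes for $z=z_0$ and for $w=\bar z_0$. Hence, in the given range,
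\[
N\sigma(z,\bar z')=Z'(z)\overline{Z'(z')}\,\big(1+O(N^{-1})\big).
\]
Integrating in both variables gives
\[
N\big(\Psi(z,\bar z')-\Psi(z,\bar z_0)-\Psi(z_0,\bar z')+\Phi(z_0)\big)=Z(z)\overline{Z(z')}+O(N^{-1}).
\]
So, up to conjugation by a diagonal unitary matrix,
\[
K_N(z_k,z_l)=|Z'(z_k)Z'(z_l)|\,\big(K_\infty(Z(z_k),Z(z_l))+O(N^{-1})\big).
\]
Now apply Theorem \ref{main} with $\kappa/2$ in place of $\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{variance}]
Put $k(z,z')=|K_N(z,z')|^2$ if $|z-z'|\le N^{-1/3}$, and $k(z,z')=0$ otherwise. Theorem \ref{main} gives $R_N^{(2)}-R_N^{(1)}R_N^{(1)}=-k+O(1)$ on $\Omega^2$. Laplace's method gives $\int_\C k(z,z')\,d^2z'=R_N^{(1)}(z)+O(1)$. So the variance is $\int_\Omega\int_{\C\setminus\Omega}k+O(1)$. By \eqref{diast},
\[
k(z,z')=(N\sigma(\ul z)/\pi)^2e^{-N\sigma(\ul z)|z-z'|^2}+O\big(N^{3/2}e^{-cN|z-z'|^2}\big).
\]
Let $z\in\Omega$ be at a small distance $s$ from $\partial\Omega$. Replace $\C\setminus\Omega$ by the tangent half-plane at the nearest boundary point, and $\sigma$ by its value there. The inner integral becomes
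\[
\frac{N\sigma}{2\pi}\operatorname{erfc}(\sqrt{N\sigma}\,s)+O(N^{1/2}e^{-cNs^2}).
\]
Integrating in normal coordinates, with $\int_0^\infty\operatorname{erfc}=\pi^{-1/2}$, proves the claim.
\end{proof}

\end{document}
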